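# Completeness of Clustering Methods for Invariant Embedding and Sketching Tasks on Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper compares clustering methods that obey the Axiom of Transformation with node embeddings and sketches that obey no axiom. The comparison is made on invariant tasks, i.e., requirements on pairs of nodes that agree whenever two pairs are mapped to each other by dissimilarity reducing maps. Requirements stated through representers are of this kind. We show that if inner products of uniformly bounded vectors solve such a task on every network, then one signed combination of clustering methods solves it with the same bound. For kernels given by unit vectors, the combination is a probability distribution. We then show that an admissible, linear scale preserving network metric has threshold sketches of constant size and constant approximation if and only if it is within a constant factor of a power mean of admissible hierarchical clustering methods. Throughout, constants must be independent of the size of the network.

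## 1 Introduction

Grouping the nodes of a network is one of several ways to summarize it. One can also assign a vector to each node, a source vector and a target vector when the network is asymmetric [17], or a short random code called a sketch [11, 13]. For clustering there is an axiomatic theory, developed first for metric spaces [6, 7] and then for asymmetric networks [9]. Within it, Carlsson, Mémoli, Ribeiro, and Segarra [8] proposed specifying a method by example networks called representers. The methods that arise in this way were further characterized in [10, 16]. Related axioms have been applied to metric projections [20] and to manifold learning [21], and they rule out projections onto cut metrics and tree metrics [12]. All of these results describe methods that satisfy the axioms. They do not say how much is lost by imposing them, in particular whether an unconstrained embedding could meet a specification by representers better than clustering can.

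In this paper we show that, for a broad class of specifications that must hold on networks of every size, nothing is lost. There are two main results.

The first [cf. Theorem 1] concerns *invariant tasks*, which prescribe an interval for the score of each pair of nodes. Suppose that the nodes of every network can be given unit vectors whose inner products lie in the prescribed intervals. The vectors may be chosen separately for each network and in any manner. Then there is one random clustering method, drawn independently of the network and satisfying the Axiom of Transformation, whose co-clustering probabilities lie in the same intervals. Equally exact statements hold for bounded source and target vectors and, when the intervals are bounded, for squared Euclidean distances. For a task given by finitely many representers and counterexamples, representable methods suffice, and solvability reduces to a finite linear program [cf. Corollary 1].

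The second [cf. Theorem 3] identifies the admissible, linear scale preserving network metrics that can be sketched. If $s$ bits per node distinguish distances at most $r$ from distances above $Dr$, then for $0<\varepsilon\le 1/2$ the metric is, up to distortion $160sD/\varepsilon$, a power mean of order $1-\varepsilon$ of admissible ultrametrics. Conversely, every such mean can be sketched. The closest earlier result is due to Andoni, Krauthgamer, and Razenshteyn [2], who showed that a finite-dimensional *normed* space with such sketches embeds into $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$. Khot and Naor [14] showed that this characterization fails for general metrics. We recover it for admissible, linear scale preserving metrics, with hierarchical clustering methods in the role of linear functionals.

Both results rest on random walks in high powers of a network (Sect. 3). The walks play the part that averaging over translations plays for normed spaces in [1]. Changing one letter into another in a few random coordinates, and isolating the functions insensitive to such changes, are ideas from proofs of the density Hales–Jewett theorem [3, 18]. Comparing entropy with Hellinger distance is a standard device in communication complexity [4]. Invariant tasks are treated in Sect. 4 and sketches in Sect. 5.

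## 2 Preliminaries

A network $N=(X,A_X)$ consists of a finite nonempty set $X$ and a possibly asymmetric function $A_X:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. We write $\lambda*N=(X,\lambda A_X)$ for $\lambda>0$. A map $\phi$ from $(X,A_X)$ to $(Y,A_Y)$ is *dissimilarity reducing*, or *reducing* for short, if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. Constant maps are reducing.

The cost of a chain $[x=x_0,\dots,x_l=x']$ is $\max_i A_X(x_i,x_{i+1})$, and $\tilde u^*_X(x,x')$ denotes the least cost of a chain from $x$ to $x'$.

A *metric method* $d$ assigns to each network a pseudometric $d_X$ on its nodes. A *hierarchical clustering method* $\mathcal H$ is a metric method whose outputs $u_X$ are ultrametrics. That is, they are positive off the diagonal and satisfy $u_X(x,x')\le\max(u_X(x,x''),u_X(x'',x'))$. Finite ultrametrics are equivalent to dendrograms [6]. All Hilbert spaces below are real.

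### 2.1 Admissible and Representable Methods

We state the axioms of [9] and a property from [10] for general metric methods.

**(A1) Axiom of Value.** On a two-node network with dissimilarities $\alpha$ and $\beta$, the output distance is $\max(\alpha,\beta)$.

**(A2) Axiom of Transformation.** Every reducing map $\phi$ satisfies $d_Y(\phi(x),\phi(x'))\le d_X(x,x')$.

**(P1) Linear Scale Preservation.** The output on $\lambda*N$ is $\lambda$ times the output on $N$.

A method satisfying (A1) and (A2) is *admissible*. Nonreciprocal clustering has output $u^{NR}_X(x,x')=\max(\tilde u^*_X(x,x'),\tilde u^*_X(x',x))$. The output $u^R_X$ of reciprocal clustering is the least chain cost for $\bar A_X(x,x')=\max(A_X(x,x'),A_X(x',x))$. Both are admissible hierarchical clustering methods, and every other one lies between them [9]. Both satisfy (P1). Further admissible metric methods satisfying (P1) include the shortest path metric of $\bar A_X$, as well as maxima and convex combinations of methods with these properties.

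The lower bound of [9] does not need ultrametric outputs.

**Lemma 1** *Every admissible metric method satisfies $d_X\ge u_X^{NR}$.*

*Proof* Let $x\ne x'$, $\delta=\tilde u_X^*(x,x')$, and $B=\{v:\tilde u_X^*(x,v)<\delta\}$. Every link leaving $B$ has dissimilarity at least $\delta$. Consider a two-node network with $A(p,q)=\delta$ and with $A(q,p)$ equal to the least positive value of $A_X$. Sending $B$ to $p$ and its complement to $q$ is reducing, so $d_X(x,x')\ge\delta$. Now exchange $x$ and $x'$. ∎

A *representer* $\omega=(X_\omega,A_\omega)$ is a network with at least two nodes in which some dissimilarities may be undefined, the defined ones forming a weakly connected graph [8]. Let $\lambda_X^\omega(x,x')$ be the least $\lambda\ge0$ for which some map $\phi:X_\omega\to X$ has $x,x'$ in its image and satisfies $A_X(\phi(z),\phi(z'))\le\lambda A_\omega(z,z')$ wherever $A_\omega$ is defined. A finite nonempty collection $\Omega$ represents the method $\mathcal H^\Omega$ with output

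$$u_X^\Omega(x,x')=\min_{[x=x_0,\dots,x_l=x']}\ \max_i\ \min_{\omega\in\Omega}\lambda_X^\omega(x_i,x_{i+1}). \tag{1}$$

This is a hierarchical clustering method satisfying (A2) [8, Proposition 1]. It is admissible and scale preserving when the representers are strongly connected and all their defined off-diagonal dissimilarities equal 1, as for cyclic clustering [8, Theorem 2]. We write $u^\omega$ for $u^{\{\omega\}}$, and let $u^\emptyset$ be $0$ on the diagonal and $\infty$ elsewhere.

### 2.2 Rooted Networks and Flat Methods

A *rooted network* $P=(N,x,x')$ is a network with an ordered pair of possibly equal nodes; cf. the pointed graphs of [16]. We write $d(P)$ for $d_X(x,x')$. We write $P\to Q$ if some reducing map takes the roots of $P$ to those of $Q$ in order, and $P\equiv Q$ if $P\to Q$ and $Q\to P$. Axiom (A2) says that $P\to Q$ implies $d(Q)\le d(P)$.

A *flat method* $F$ assigns a partition to every network, subject to the following form of (A2). We say that $F$ *merges* $P$ if the roots of $P$ share a block, and that it *separates* $P$ otherwise. We require that if $F$ merges $P$ and $P\to Q$, then $F$ merges $Q$. Cutting a hierarchical method that satisfies (A2) at a fixed resolution gives a flat method. So does taking the common refinement of several flat methods.

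The *product* of finitely many networks has the Cartesian product as its node set and the maximum of the coordinate dissimilarities as its dissimilarity. A map into a product is reducing if and only if each of its coordinates is. Products of rooted networks are rooted coordinatewise. The empty product has one node.

**Lemma 2** *A flat method merges $P\times Q$ if and only if it merges both $P$ and $Q$. A metric method satisfying (A2) obeys*

$$\max(d(P),d(Q))\le d(P\times Q)\le d(P)+d(Q).$$

*Proof* The projections give $P\times Q\to P$ and $P\times Q\to Q$. Let the roots of $P$ and $Q$ be $x,x'$ and $y,y'$. Inside the product, $P$ maps to the pair $(x,y),(x',y)$, and $Q$ maps to the pair $(x',y),(x',y')$. Apply transitivity or the triangle inequality. ∎

Up to isomorphism, the rooted networks form a set $\mathcal P$. The set $\mathcal F$ of flat methods is a closed subset of $\{0,1\}^{\mathcal P}$, and hence a compact Hausdorff space. The sets $\operatorname{Mer}(P)$ and $\operatorname{Sep}(P)$ of methods that merge or separate $P$ are open and closed. A *random flat method* is a Radon probability measure on $\mathcal F$. A *random hierarchical method* is a family of such methods, indexed by a probability space, for which every $u(P)$ is measurable. In both cases the method is drawn independently of the network.

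Combinations of partitions can always be realized by vectors. Given real weights $c_\pi$ on the partitions $\pi$ of $X$, take orthonormal vectors $\mathbf e_{\pi,B}$ indexed by partitions and their blocks, and put

$$f(x)=\sum_\pi\sqrt{|c_\pi|}\,\mathbf e_{\pi,[x]_\pi},\qquad g(x)=\sum_\pi\operatorname{sgn}(c_\pi)\sqrt{|c_\pi|}\,\mathbf e_{\pi,[x]_\pi}. \tag{2}$$

Both vectors have squared norm $\sum_\pi|c_\pi|$, and $\langle f(x),g(x')\rangle$ is the total weight of the partitions that merge $x,x'$. If the weights are nonnegative, then $f=g$, and $\frac12\|f(x)-f(x')\|^2$ is the total weight of those that separate $x,x'$.

## 3 Powers of a Network

In this section we go in the opposite direction and extract partitions from arbitrary vector-valued functions.

Fix a finite set $Y$ with $q$ elements, Hilbert spaces $V_1,V_2,\dots$, and a nonprincipal ultrafilter on $\mathbb N$, whose limit we denote by $\operatorname{Lim}_n$. Consider sequences $f=(f_n)$ of maps $f_n:Y^n\to V_n$ with $\sup_{n,z}\|f_n(z)\|<\infty$, and set

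$$\langle f,g\rangle=\operatorname{Lim}_n\mathbb E\langle f_n(z),g_n(z)\rangle,$$

where $z$ is uniform in $Y^n$. Factoring out the null sequences and completing yields a Hilbert space $\mathcal L$.

By an *arc* we mean an ordered pair $e=(a,b)$ of distinct elements of $Y$. An *$e$-move* on $Y^n$ picks a uniformly random coordinate. If that coordinate equals $a$, it is changed to $b$, and otherwise nothing happens.

Let $R$ be a set of arcs and $K$ a positive integer. The *$(R,K)$-walk* goes through the arcs $e\in R$ in a fixed order and performs $k_e$ independent $e$-moves for each, where the $k_e$ are independent and uniform in $\{1,\dots,K\}$. It starts at a uniform point $z$, and we call its endpoint $z'$. Define

$$(B_{R,K}f)_n(z)=\mathbb E[f_n(z')\mid z],\qquad \operatorname{pat}(z,z')=\{(z_t,z'_t):z_t\ne z'_t\}.$$

We call the latter set the *pattern* of the pair. For a partition $\pi$ of $Y$, we write $R\subseteq\pi$ if every arc of $R$ lies within a block.

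**Lemma 3** *The walks have the following properties.*

1. *The law of $z'$ is within $K|R|/\sqrt n$ of uniform in $\ell_1$ norm, and $B_{R,K}$ induces a contraction on $\mathcal L$.*
2. *$\Pr[\operatorname{pat}(z,z')\ne R]\le (K|R|)^2/n+q|R|/K$.*
3. *There are orthogonal projections $G_\pi$ on $\mathcal L$, one for each partition of $Y$, with mutually orthogonal ranges and sum $I$, such that for every $R$ and every $f\in\mathcal L$,*

$$\lim_{K\to\infty}B_{R,K}f=\Pi_Rf,\qquad\text{where }\ \Pi_R=\sum_{\pi:\,R\subseteq\pi}G_\pi. \tag{3}$$

*In particular, $\Pi_{R\cup R'}=\Pi_R\Pi_{R'}$.*

*Proof* (1) Let $n_a(y)$ count the coordinates of $y$ equal to $a$. After one $(a,b)$-move from a uniform point, the density at $y$ with respect to the uniform law is $1+(n_b(y)-n_a(y))/n$. Under the uniform law, $n_b-n_a$ is a sum of $n$ independent centered variables bounded by 1, so $\mathbb E|n_b-n_a|\le\sqrt n$. Markov kernels contract $\ell_1$ distances, so the errors of successive moves at most add up.

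Let $T_e$ be the averaging operator of one $e$-move. Jensen's inequality and the estimate just proved give $\|T_ef\|\le\|f\|$. Hence $T_e$ induces a contraction on $\mathcal L$, and so does

$$B_{R,K}=\prod_{e\in R}\Big(\frac1K\sum_{k=1}^KT_e^k\Big). \tag{4}$$

(2) The coordinates picked by the walk are distinct except with probability at most $(K|R|)^2/n$. Condition on the numbers $k_e$ and on a choice of distinct coordinates. Then the pattern is contained in $R$, and it misses a given $e$ with probability $(1-1/q)^{k_e}$. The mean of this quantity over $k_e$ is at most $q/K$.

(3) Moves in different coordinates commute. Therefore $(T_eT_{e'}f)_n$ and $(T_{e'}T_ef)_n$ differ pointwise by $O(1/n)$, and the operators $T_e$ commute on $\mathcal L$.

By von Neumann's mean ergodic theorem, the averages of the powers of a Hilbert space contraction converge strongly to the orthogonal projection onto its fixed vectors. Call this projection $\Pi_e$ for $T_e$. The $\Pi_e$ commute, and (4) converges strongly to $\prod_{e\in R}\Pi_e$. For each set $S$ of arcs put

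$$G_S=\prod_{e\in S}\Pi_e\prod_{e\notin S}(I-\Pi_e).$$

These projections have mutually orthogonal ranges and sum to $I$. Moreover, $\prod_{e\in R}\Pi_e=\sum_{S\supseteq R}G_S$. It remains to show that $G_S=0$ unless $S$ is the set of arcs within the blocks of a partition.

Let $z^{t\to a}$ be $z$ with coordinate $t$ set to $a$. For a bounded sequence $g$ define

$$\rho_g(a,b)^2=\operatorname{Lim}_n\mathbb E_{z,t}\|g_n(z^{t\to a})-g_n(z^{t\to b})\|^2,$$

with $t$ uniform. For fixed $g$, the function $\rho_g$ is a pseudometric on $Y$. For fixed $a,b$, it is a seminorm in $g$, bounded by $2\sqrt q\,\|g\|$. It therefore extends continuously to all $g\in\mathcal L$ and remains a pseudometric.

A move along $e=(a,b)$ changes $z$ with probability $1/q$. Expanding the mean squared change of $g$ under this move and using (1), we obtain

$$\rho_g(a,b)^2=2q\,\langle g,g-T_eg\rangle. \tag{5}$$

By continuity, (5) holds throughout $\mathcal L$. Since $T_e$ is a contraction, $\|g-T_eg\|^2\le2\langle g,g-T_eg\rangle$. Thus $\rho_g(a,b)=0$ if and only if $T_eg=g$.

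A nonzero $g$ in the range of $G_S$ is fixed by $T_e$ exactly when $e\in S$. So $S$ is the set of arcs on which the pseudometric $\rho_g$ vanishes, which is of the required form. ∎

We now choose $Y$ so that patterns encode rooted networks. Let $\mathcal Q$ be a finite set of rooted networks, and let $W=(Y,A_Y)$ be the product of their underlying networks. For $Q\in\mathcal Q$ and $S\subseteq\mathcal Q$ put

$$R_Q=\{(a,b):a\ne b,\ Q\to(W,a,b)\},\qquad R_S=\bigcup_{Q\in S}R_Q,\qquad Q_S=\prod_{Q\in S}Q.$$

For a partition $\pi$ of $Y$, let $F_\pi$ merge $(N,x,x')$ when *every* reducing map from $N$ to $W$ sends $x$ and $x'$ into a common block of $\pi$.

**Lemma 4** *Each $F_\pi$ is a flat method, and it merges $Q\in\mathcal Q$ if and only if $R_Q\subseteq\pi$. Moreover, if $z,z'\in Y^n$ have pattern $R_S$, then $(W^n,z,z')\equiv Q_S$.*

*Proof* On each network, $F_\pi$ is an intersection of equivalence relations. It is a flat method because reducing maps compose. The criterion for merging $Q$ restates the definitions.

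Suppose the pattern is $R_S$. For each coordinate $t$ we have $Q_S\to(W,z_t,z_t')$. Indeed, we use a constant map if $z_t=z_t'$, and otherwise project to a factor $Q$ with $(z_t,z_t')\in R_Q$. Together these maps give $Q_S\to(W^n,z,z')$.

For the converse it suffices to map $(W^n,z,z')$ to each $Q=(N,x,x')\in S$. If $x=x'$, use a constant map. Otherwise, let $\iota$ include $N$ in $W$ by fixing the other factors. The arc $(\iota x,\iota x')$ belongs to $R_Q$, so it equals $(z_t,z_t')$ for some $t$. Project to coordinate $t$ and then to $N$. ∎

## 4 Invariant Tasks

A *task* $J$ assigns to each rooted network $P$ a closed interval $J(P)\subseteq\mathbb R$, possibly unbounded or empty. A real-valued score on the pairs of nodes of $N$ *solves $J$ on $N$* if the score of each pair $(x,x')$ lies in $J(N,x,x')$.

**(P2) Invariance.** A task is *invariant* if $J(P)=J(Q)$ whenever $P\equiv Q$.

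For example, one may ask that nodes on a common short cycle of small dissimilarities have a high score, and that nodes with a large shortest path distance have a low score. More generally, any requirement expressed through the quantities $\lambda^\omega_X$, through metric methods satisfying (A2), or through reducing maps to and from fixed rooted examples is invariant. Property (P2) restricts the task and places no condition on how a solution is produced.

### 4.1 Invariance, Embeddings, and Clustering

**Theorem 1** *Let $J$ be an invariant task.*

1. *Let $M>0$. Every network has maps $f,g$ into a Hilbert space, with $\|f(x)\|^2,\|g(x)\|^2\le M$, such that $\langle f(x),g(x')\rangle$ solves $J$, if and only if there is a signed Radon measure $w$ on $\mathcal F$ of total variation at most $M$ with*
$$w(\operatorname{Mer}(P))\in J(P)\quad\text{for all }P.$$
2. *Every network has a map $f$ to unit vectors such that $\langle f(x),f(x')\rangle$ solves $J$, if and only if there is a random flat method $F$ with*
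$$\Pr[F\text{ merges }P]\in J(P)\quad\text{for all }P.$$
3. *Suppose that each interval $J(P)$ is bounded. Every network has a map $f$ into a Hilbert space such that $\|f(x)-f(x')\|^2$ solves $J$, if and only if there is a positive, possibly infinite, Borel measure $w$ on $\mathcal F$ with*
$$w(\operatorname{Sep}(P))\in J(P)\quad\text{for all }P.$$

*Proof* Given a measure and a network, push the measure forward to the partitions of that network and use (2). In case 3, omit the one-block partition and divide the vectors by $\sqrt2$. This proves the three "if" statements.

For the converses, we first fix a finite set $\mathcal Q$ and satisfy the requirements for its members. Form $W$ as in Sect. 3, and let $f_n,g_n$ be the given maps on the network $W^n$.

In case 1, give $F_\pi$ the weight $w_\pi=\langle G_\pi f,G_\pi g\rangle$. By the Cauchy–Schwarz inequality,

$$\sum_\pi|w_\pi|\le\|f\|\,\|g\|\le M.$$

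For $Q\in\mathcal Q$, Lemma 4 and (3) give

$$\sum_{\pi:\,F_\pi\text{ merges }Q}w_\pi=\langle f,\Pi_{R_Q}g\rangle=\lim_{K\to\infty}\operatorname{Lim}_n\mathbb E\langle f_n(z),g_n(z')\rangle, \tag{6}$$

where $z'$ is the endpoint of the $(R_Q,K)$-walk. When the pattern is $R_Q$, we have $(W^n,z,z')\equiv Q$, so the last inner product lies in $J(Q)$ by invariance. By Lemma 3(2), the probability of any other pattern vanishes in the iterated limit. The inner products are bounded and $J(Q)$ is a closed interval, so (6) lies in $J(Q)$.

In case 2, take $g=f$. The weights $w_\pi=\|G_\pi f\|^2$ are then nonnegative and sum to 1.

In case 3, observe that two pairs in powers of $W$ with the same pattern are equivalent, by maps that copy coordinates and insert constants. There are finitely many patterns, so the sets $f_n(Y^n)$ have uniformly bounded diameter. After translating each $f_n$, the sequence $f$ is bounded. With $w_\pi=2\|G_\pi f\|^2$, Lemma 3 gives

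$$\sum_{\pi:\,F_\pi\text{ separates }Q}w_\pi=2\|f\|^2-2\langle f,\Pi_{R_Q}f\rangle=\lim_{K\to\infty}\operatorname{Lim}_n\mathbb E\|f_n(z)-f_n(z')\|^2.$$

This lies in $J(Q)$ as before.

In each case we have a finitely supported measure $w_{\mathcal Q}$ that satisfies the requirements on $\mathcal Q$. In cases 1 and 2, the relevant set of measures is weak-$*$ compact. Each requirement defines a closed subset of it, since $\operatorname{Mer}(P)$ is open and closed. The finite intersection property yields a measure that satisfies all requirements.

In case 3, let $\mathcal F^\circ$ be the union of the compact open sets $\operatorname{Sep}(P)$. A continuous function $\varphi$ with compact support in $\mathcal F^\circ$ is supported in finitely many of them. Thus $\int\varphi\,dw_{\mathcal Q}$ is bounded uniformly over all $\mathcal Q$ that contain the corresponding rooted networks. Take its limit along an ultrafilter on the finite sets $\mathcal Q$ that contains $\{\mathcal Q:P\in\mathcal Q\}$ for every $P$. This defines a positive linear functional, and hence a measure $w$ on $\mathcal F^\circ$ by the Riesz representation theorem. Taking $\varphi$ to be the indicator of $\operatorname{Sep}(P)$ gives $w(\operatorname{Sep}(P))\in J(P)$. ∎

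*Remark 1* The theorem has no counterpart for a single network. Planar unit vectors at angles $0$, $\pi/4$, and $\pi/2$ have inner products $1/\sqrt2$, $1/\sqrt2$, and $0$. By transitivity, no random partition has these co-clustering probabilities. Theorem 1 shows that this extra freedom is of no use once an invariant guarantee must hold on all networks.

### 4.2 Tasks Given by Representers

When a task is stated through representers, the methods in Theorem 1 can be taken to be representable. Fix a finite collection $\Omega$ of representers, a resolution $\delta>0$, and a finite set $\mathcal Q$ of rooted networks that serve as counterexamples. Given $a_\omega,b_Q\in[0,1]$, we ask for unit vectors such that

$$\begin{aligned}\langle f(x),f(x')\rangle&\ge a_\omega&&\text{whenever }u^\omega_X(x,x')\le\delta,\\ \langle f(x),f(x')\rangle&\le b_Q&&\text{whenever }(N,x,x')\to Q.\end{aligned} \tag{7}$$

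**Corollary 1** *Every network has unit vectors satisfying (7) if and only if there is a random subcollection $\Gamma\subseteq\Omega$ with*

$$\Pr[\omega\in\Gamma]\ge a_\omega\quad(\omega\in\Omega),\qquad \Pr[u^\Gamma(Q)\le\delta]\le b_Q\quad(Q\in\mathcal Q). \tag{8}$$

*In that case the probabilities $\Pr[u_X^\Gamma(x,x')\le\delta]$ satisfy the bounds in (7) on every network.*

*Proof* If (8) holds, these probabilities satisfy the bounds because $u^\Gamma\le u^\omega$ for $\omega\in\Gamma$ and $u^\Gamma$ satisfies (A2). They are inner products of unit vectors by (2).

Conversely, (7) is an invariant task, so Theorem 1(2) gives a random flat method $F$ that solves it. Let $P_\omega$ be the product of all $(N,v,v')$ such that $N$ underlies a member of $\mathcal Q$ and $u^\omega(N,v,v')\le\delta$. Lemma 2, applied to the cut of $u^\omega$ at $\delta$, gives $u^\omega(P_\omega)\le\delta$. Hence $\Gamma=\{\omega:F\text{ merges }P_\omega\}$ satisfies the first inequality in (8).

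Suppose that $u^\Gamma(Q)\le\delta$. By (1), the roots of $Q$ are joined by a chain in which each link is a factor of $P_\omega$ for some $\omega\in\Gamma$. The method $F$ merges every such link, so it merges $Q$. This event has probability at most $b_Q$. ∎

Condition (8) is a linear program in $2^{|\Omega|}$ variables, and it replaces one semidefinite program for each network. If $\Omega$ consists of strongly connected representers with unit dissimilarities, every nonempty $\Gamma$ gives one of the admissible, scale preserving methods of [8].

For example, suppose that two representers together merge $Q$ at resolution $\delta$. Then (8) forces $b_Q\ge a_{\omega_1}+a_{\omega_2}-1$, however many times a chain must alternate between them.

### 4.3 Protocols and Approximately Invariant Embeddings

Theorem 1 also applies to procedures that involve no vectors. Consider two parties who both know the network and hold one node each.

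**Corollary 2** *Let $\mathcal P_+$ and $\mathcal P_-$ be disjoint classes of rooted networks, each closed under $\equiv$. Suppose that on every network a public-coin protocol exchanging at most $s$ bits, including its answer, distinguishes the two classes with error at most $1/3$. Then there are $k=27\cdot4^s$ random pairs $(F_i,\sigma_i)$ of a flat method and a sign such that, for every $P\in\mathcal P_\pm$, the sum*

$$\sum_{i=1}^k\sigma_i\,\mathbf 1[F_i\text{ merges }P]$$

*has sign $\pm$ with probability at least $2/3$.*

*Proof* We use the standard factorization of a protocol [15]. For fixed coins, its output in $\{\pm1\}$ is a signed sum of the indicators of at most $2^s$ rectangles. Its mean is therefore $\langle f(x),g(x')\rangle$ for vectors of squared norm at most $2^s$.

Theorem 1(1) gives a measure $w$ of total variation at most $2^s$ with $\pm w(\operatorname{Mer}(P))\ge1/3$ on $\mathcal P_\pm$. We may assume that one of the classes is nonempty, so $w\neq0$. Draw the $F_i$ independently from the normalization of $|w|$, and let $\sigma_i=(dw/d|w|)(F_i)$. Each summand has variance at most 1. Its mean has the correct sign and magnitude at least $2^{-s}/3$. Apply Chebyshev's inequality. ∎

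**Corollary 3** *Let $d$ be a metric method with Euclidean outputs, and suppose that $d(Q)\le L\,d(P)$ whenever $P\equiv Q$. Then there is a metric method $d'$ with Euclidean outputs that satisfies (A2) and $d/L\le d'\le Ld$.*

*Proof* Apply Theorem 1(3) to $J(P)=[\inf_{Q\equiv P}d(Q)^2,\ \sup_{Q\equiv P}d(Q)^2]$, and put $d'(P)^2=w(\operatorname{Sep}(P))$. ∎

## 5 Sketchability

We now ask which network metrics can be compressed to a few bits per node. Let $s\ge1$ be an integer, $r>0$, and $D\ge1$. An *$(s,r,D)$-sketch* of $(X,d_X)$ is a random pair consisting of a code $c:X\to\{1,\dots,2^s\}$ and a decoder $h:X\times\{1,\dots,2^s\}\to\{0,1\}$ such that

$$\Pr[h(x,c(x'))=1]\ \begin{cases}\ge2/3&\text{if }d_X(x,x')\le r,\\ \le1/3&\text{if }d_X(x,x')>Dr.\end{cases} \tag{9}$$

The code and the decoder may depend arbitrarily on the network. The decoder sees $x$ in full, so this definition includes the usual one, in which it sees only the two codes.

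**(P3) Sketchability.** A metric method is *sketchable* if there are $s$ and $D$ such that each of its outputs has an $(s,r,D)$-sketch for every $r>0$.

The following construction is standard [11, 19].

**Lemma 5** *Let $f$ map a finite set into a Hilbert space, and let $0<\eta\le1/3$. There is a random code of $O(\log(1/\eta))$ bits such that the codes of $x$ and $x'$ distinguish $\|f(x)-f(x')\|^2\le1$ from $\|f(x)-f(x')\|^2\ge2$ with error at most $\eta$.*

*Proof* The Gaussian kernel $\exp(-\|f(x)-f(x')\|^2)$ is the Gram matrix of a family of unit vectors. Two of them lie on the same side of a random hyperplane with probability $1-\pi^{-1}\arccos\exp(-\|f(x)-f(x')\|^2)$. In the two cases these probabilities differ by at least a positive absolute constant. Repeat independently and threshold the number of agreements. ∎

### 5.1 From Sketches to Flat Methods

For metric tasks, Corollary 2 can be improved in two ways. The signs can be removed, and the dependence on $s$ becomes linear.

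**Theorem 2** *Let $d$ be a metric method satisfying (A2). Suppose that, for fixed $s,r,D$, each of its outputs has an $(s,r,D)$-sketch. Then there is a random flat method $F$ such that*

$$\begin{aligned}\Pr[F\text{ separates }P]&\le10\,s\,d(P)/r&&\text{for all }P,\\ \Pr[F\text{ separates }P]&\ge1/2&&\text{if }d(P)>Dr.\end{aligned} \tag{10}$$

The proof smooths the code along the walks of Sect. 3 until further smoothing gains little entropy. The clustering method is then read from the square root of the smoothed code.

*Proof* By weak-$*$ compactness, it suffices to satisfy (10) on a finite set $\mathcal Q$. Form $W=(Y,A_Y)$ as in Sect. 3. Take a sketch of the output of $d$ on $W^n$, with coins $\zeta$ in a finite probability space $Z_n$. Let $m=2^s$ and $V_n=L^2(Z_n;\mathbb R^m)$, so that a map $Y^n\to V_n$ is an $\mathbb R^m$-valued function of $(\zeta,z)$. All walks are independent of $\zeta$.

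Let $p^0_n(\zeta,z)$ be the standard basis vector indexed by $c_\zeta(z)$, and let $g_n(\zeta,z)=(h_\zeta(z,j))_{j\le m}$. For $S\subseteq\mathcal Q$ put $p_S=\Pi_{R_S}p^0$. By (3), $\langle g,p_S\rangle$ is the limiting probability that the decoder accepts the endpoints of the $(R_S,K)$-walk. By (A2), $d$ takes equal values on equivalent rooted networks. Lemmas 3(2) and 4 therefore give

$$\langle g,p_S\rangle\ge\tfrac23\ \text{ if }d(Q_S)\le r,\qquad \langle g,p_S\rangle\le\tfrac13\ \text{ if }d(Q_S)>Dr. \tag{11}$$

*Step 1: Entropy and square roots.* Let $\Sigma_0\subseteq\mathcal L$ consist of the sequences with values in the probability simplex of $\mathbb R^m$, and let $\Sigma$ be its closure. Every $B_{R,K}$ preserves $\Sigma_0$, so every $\Pi_R$ preserves $\Sigma$. For $p\in\Sigma_0$, define $\sqrt p$ coordinatewise and put

$$\operatorname{Ent}(p)=\operatorname{Lim}_n\mathbb E\,H(p_n(\zeta,z)),$$

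where $H$ is Shannon entropy with natural logarithms.

A continuous function $\varphi$ on the simplex satisfies $|\varphi(v)-\varphi(v')|\le\epsilon+C_\epsilon|v-v'|$ for every $\epsilon>0$, where $|\cdot|$ is the Euclidean norm. Hence both operations are well defined on $\Sigma_0$ and uniformly continuous in the norm of $\mathcal L$. They extend to $\Sigma$, where $\|\sqrt p\|=1$ and $0\le\operatorname{Ent}(p)\le s\ln2$.

*Step 2: Two inequalities.* We claim that for every $p\in\Sigma$ and every $R$,

$$\tfrac12\langle g,p-\Pi_Rp\rangle^2\ \le\ \|(I-\Pi_R)\sqrt p\|^2\ \le\ \operatorname{Ent}(\Pi_Rp)-\operatorname{Ent}(p). \tag{12}$$

By continuity we may assume $p\in\Sigma_0$.

For probability vectors $v,v'$ and $\gamma\in[0,1]^m$, we have

$$|\gamma\cdot(v-v')|\le\tfrac12\|v-v'\|_1\le|\sqrt v-\sqrt{v'}|.$$

Apply this with $\gamma=g_n(\zeta,z)$, $v=p_n(\zeta,z)$, and $v'=p_n(\zeta,z')$. Averaging and using the Cauchy–Schwarz inequality gives

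$$\langle g,p-B_{R,K}p\rangle^2\le2-2\langle\sqrt p,B_{R,K}\sqrt p\rangle.$$

Letting $K\to\infty$ proves the left inequality in (12).

Next, $-\ln y\ge1-y$ shows that relative entropy satisfies $\mathrm{KL}(v\,\|\,v')\ge|\sqrt v-\sqrt{v'}|^2$. So a random probability vector $\xi$ with mean $\bar\xi$ satisfies

$$H(\bar\xi)-\mathbb EH(\xi)=\mathbb E\,\mathrm{KL}(\xi\,\|\,\bar\xi)\ge\mathbb E\big|\sqrt\xi-\sqrt{\bar\xi}\big|^2\ge1-\big|\mathbb E\sqrt\xi\big|^2.$$

The last step holds because the mean minimizes the mean squared distance. Apply this to $\xi=p_n(\zeta,z')$ conditionally on $(\zeta,z)$, and then average. Since $z'$ is asymptotically uniform by Lemma 3(1), we get

$$\operatorname{Ent}(B_{R,K}p)-\operatorname{Ent}(p)\ge1-\|B_{R,K}\sqrt p\|^2.$$

Letting $K\to\infty$ proves the right inequality.

*Step 3: Choosing how far to smooth.* Put $\lambda=(s\ln2)/r$, and choose $S\subseteq\mathcal Q$ to maximize

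$$\operatorname{Ent}(p_S)-\lambda\,d(Q_S).$$

The empty set has value $0$ and the entropy is at most $s\ln2$, so $d(Q_S)\le r$. Let $F'$ equal $F_\pi$ with probability $\|G_\pi\sqrt{p_S}\|^2$. These probabilities sum to 1. By Lemma 4, every $Q\in\mathcal Q$ satisfies

$$\Pr[F'\text{ separates }Q]=\|(I-\Pi_{R_Q})\sqrt{p_S}\|^2. \tag{13}$$

Put $S'=S\cup\{Q\}$. Then $p_{S'}=\Pi_{R_Q}p_S$, and Lemma 2 gives $d(Q)\le d(Q_{S'})\le d(Q_S)+d(Q)$. By (12) and the maximality of $S$, the probability (13) is at most

$$\operatorname{Ent}(p_{S'})-\operatorname{Ent}(p_S)\le\lambda\big(d(Q_{S'})-d(Q_S)\big)\le\lambda\,d(Q).$$

If $d(Q)>Dr$, then $d(Q_{S'})>Dr$, and (11) gives $\langle g,p_S-p_{S'}\rangle\ge1/3$. By (12), the probability (13) is then at least $1/18$.

Finally, let $F$ be the common refinement of 13 independent copies of $F'$. Since $13\ln2<10$ and $(17/18)^{13}<1/2$, it satisfies (10) on $\mathcal Q$. ∎

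The factor $s$ in (10) is optimal up to a logarithm, as we show next.

**Proposition 1** *For every $k\ge2$ there is a metric method $d$ satisfying (A2) whose outputs have $(s,k,2)$-sketches with $s=O(k\log k)$, and for which the following holds. If a random flat method separates every $P$ with probability at most $C\,d(P)/k$, and with probability at least $1/2$ when $d(P)>2k$, then $C\ge k/7$.*

*Proof* Choose $\ell$ so large that $3k$ uniform samples from $\ell$ items are distinct with probability at least $6/7$. For $1\le i\le k\ell$, let $P_i$ be the rooted two-node network with dissimilarities $i$ and $2k\ell+1-i$. If $i'\ne i$, then $P_{i'}$ maps neither to $P_i$ nor to $P_i$ with its roots exchanged.

Let $F_i$ merge two nodes when they are joined by a chain whose links, each in one of its orientations, are images of networks $P_{i'}$ with $i'\ne i$. This is a flat method, and it separates $P_{i'}$ exactly when $i'=i$. Divide the indices into $k$ groups of size $\ell$. Let $d_j(P)$ count the indices $i$ in group $j$ for which $F_i$ separates $P$, and put $d=\max_jd_j$. By (2), each $d_j/k$ is a squared Euclidean distance. Applying Lemma 5 to each with $\eta=1/(3k)$ gives the sketches.

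Let $Q$ be the product of three independent uniform samples $P_i$ from every group. Let $Q'$ be the product of $3k$ such samples from one uniformly chosen group. Suppose that a flat method merges a fraction $y_j$ of group $j$. By Lemma 2, it merges $Q$ with probability $\prod_jy_j^3$ and $Q'$ with probability $\frac1k\sum_jy_j^{3k}$. The first number is at most the second, by the inequality of arithmetic and geometric means.

Now $d(Q)\le3$ always, while $d(Q')=3k$ with probability at least $6/7$. Hence

$$3C/k\ge\Pr[Q\text{ is separated}]\ge\Pr[Q'\text{ is separated}]\ge3/7.\qquad∎$$

### 5.2 Sketchability, Scale Preservation, and Admissibility

Under (A1) and (P1), the flat method of Theorem 2 extends across resolutions to an admissible hierarchical method. This yields the following characterization.

**Theorem 3** *For an admissible metric method $d$ satisfying (P1), the following are equivalent.*

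*(a) The method $d$ is sketchable.*

*(b) There are a constant $C$ and a random pair $(\tau,\mathcal H)$, where $\tau\ge1$ and $\mathcal H$ is an admissible hierarchical clustering method satisfying (P1), whose output $u$ obeys*

$$\Pr[\tau u(P)\ge d(P)]\ge\tfrac12,\qquad \Pr[\tau u(P)>t\,d(P)]\le C/t \tag{14}$$

*for all $P$ and all $t>0$.*

*(c) For every $\theta\in(0,1)$ there are constants $\kappa,\Delta>0$ and a random admissible hierarchical clustering method satisfying (P1), whose output $u$ obeys*

$$d(P)\le\kappa\,\big(\mathbb E\,u(P)^\theta\big)^{1/\theta}\le\Delta\,d(P)\quad\text{for all }P. \tag{15}$$

*(d) There is $D'\ge1$ such that every network has a map $f$ into a Hilbert space with $\|f(x)-f(x')\|^2\le1$ when $d_X(x,x')\le1$, and $\|f(x)-f(x')\|^2\ge2$ when $d_X(x,x')>D'$.*

*If (a) holds with parameters $s$ and $D$, one can take $C=20sD$ and, for $\theta\ge1/2$, $\Delta=160sD/(1-\theta)$.*

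*Proof* Let $P_0$ be the rooted two-node network with both dissimilarities equal to 1. Every admissible method has value 1 on $P_0$. Statements (14) and (15) are trivial when the roots coincide, so we consider distinct roots, for which $d(P)>0$ by Lemma 1.

(a) ⇒ (b). Apply Theorem 2 with $r=1/D$, and define

$$v(P)=\inf\{t>0:F\text{ merges }t^{-1}*P\}.$$

The set in this formula is closed upward, since the identity map is reducing when dissimilarities decrease. The infimum can thus be taken over rational $t$, and $v(P)$ is measurable. Because $F$ is a flat method, $v$ is symmetric, vanishes on the diagonal, and satisfies the strong triangle inequality and (A2). It satisfies (P1) by construction.

If $v(P)>t$, then $F$ separates $t^{-1}*P$. By (10) and (P1),

$$\Pr[v(P)>t]\le10sD\,d(P)/t. \tag{16}$$

If $t<d(P)$, then $d(t^{-1}*P)>1=Dr$, so $\Pr[v(P)\ge t]\ge1/2$. Letting $t$ increase to $d(P)$ gives $\Pr[v(P)\ge d(P)]\ge1/2$.

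By (16), $v(P_0)$ is almost surely finite, and we discard the exceptional event. Since $\bar A_X(x,x')*P_0\to(N,x,x')$, we have

$$v(N,x,x')\le\bar A_X(x,x')\,v(P_0). \tag{17}$$

In particular $v$ is finite on all networks simultaneously. Put

$$\tau=\max(1,v(P_0)),\qquad u=\max(v/\tau,\ u^{NR}).$$

The strong triangle inequality, (A2), and (P1) are preserved by maxima, and $u^{NR}$ is positive off the diagonal. So $u$ is the output of a hierarchical clustering method satisfying (A2) and (P1). On two-node networks, (17) gives $u=u^{NR}$, which proves (A1).

The first inequality in (14) follows from $\tau u\ge v$. For $t\ge1$, Lemma 1 and (16) give

$$\Pr[\tau u(P)>t\,d(P)]\le\Pr[v(P)>t\,d(P)]+\Pr[v(P_0)>t]\le20sD/t.$$

For $t<1$ the bound exceeds 1 and holds trivially.

(b) ⇒ (c). Integrating (14) gives

$$\tfrac12\,d(P)^\theta\le\mathbb E(\tau u(P))^\theta\le d(P)^\theta\int_0^\infty\theta t^{\theta-1}\min(1,C/t)\,dt=\frac{C^\theta}{1-\theta}\,d(P)^\theta.$$

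The case $P=P_0$ shows that $\mathbb E\tau^\theta$ is finite. Reweight the probability measure by the density $\tau^\theta/\mathbb E\tau^\theta$. Then (15) holds for the new measure, with

$$\kappa=(2\,\mathbb E\tau^\theta)^{1/\theta},\qquad\Delta=C\Big(\frac2{1-\theta}\Big)^{1/\theta},$$

where the expectation in $\kappa$ refers to the original measure. If $\varepsilon=1-\theta\le1/2$, then $(2/\varepsilon)^{1/\theta}\le(2/\varepsilon)^{1+2\varepsilon}\le8/\varepsilon$. This gives the stated value of $\Delta$.

(c) ⇒ (d). Take $\theta=1/2$. We have

$$u(P)^{1/2}=\int_0^\infty\mathbf 1[u(P)>y^2]\,dy,$$

and each relation $u_X\le y^2$ is an equivalence relation. On any network, $(\kappa/\Delta)^{1/2}\,\mathbb Eu^{1/2}$ is therefore a nonnegative combination of the separation indicators of partitions. By (2) it is a squared Euclidean distance. By (15) it lies between $(d/\Delta)^{1/2}$ and $d^{1/2}$. Take $D'=4\Delta$.

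(d) ⇒ (a). Given $N$ and $r$, apply Lemma 5 with $\eta=1/3$ to the map provided for $r^{-1}*N$, and use (P1). ∎

*Remark 2* Statement (15) implies an embedding into $L_\theta$ with distortion $\Delta$, which is the type of conclusion obtained for norms in [2]. Indeed, $u_X^2$ is a squared Euclidean distance by the argument just given. Conditionally on $u$, take centered Gaussian variables $\gamma_x$, one of them zero, whose differences have variance $u_X(x,x')^2$. Then $\mathbb E|\gamma_x-\gamma_{x'}|^\theta$ is a constant multiple of $\mathbb E\,u_X(x,x')^\theta$. Likewise, (14) is the counterpart of Indyk's estimation of norms by heavy-tailed random projections [13].

*Remark 3* Uniformity in the number of nodes is essential. By (15), a sketchable method as in Theorem 3 satisfies $u^{NR}\le d\le\kappa u^R$. The shortest path metric violates the upper bound on long chains, although on $n$ nodes it embeds into Hilbert space with distortion $O(\log n)$ [5]. Note also that the measures in Theorems 1–3 are obtained by compactness, and we make no claim that they can be sampled efficiently. Nor do we claim that the methods in these theorems are representable. Corollary 1 gives representable methods and a finite description for the tasks that it covers.

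## 6 Conclusion

Clustering methods satisfying the Axiom of Transformation were compared with embeddings and sketches on which no axiom is imposed. For invariant tasks that must be solved on networks of every size, combinations of clustering methods achieve exactly what uniformly bounded vector embeddings achieve. For the tasks given by finitely many representers and counterexamples, random representable methods suffice. Among admissible, linear scale preserving network metrics, those with sketches of constant size and approximation are, up to a constant factor, the power means of admissible hierarchical clustering methods.
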